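\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\U}{\mathcal{U}}

\begin{document}

\begin{center}
{\LARGE Transferring Inflow Policies between a Queue and Its\\[3pt]
Diffusion Model: A One-Sided Online\\[5pt]
Koml\'os--Major--Tusn\'ady Theorem}\\[12pt]
{\small Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
\noindent This paper asks how much a system manager loses by planning promotion
activities with a diffusion model instead of the queueing system it approximates. We
consider a network of clinics with linear holding costs and idleness penalties. The
baseline noise is a L\'evy process with an exponential moment and a nonsingular
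covariance, run at rate $n$. Promotions may add Poisson sign-ups at rates of order
$\sqrt n$. The menu of promotion plans is otherwise arbitrary: it may involve start-up
costs, lags, budgets or instantaneous transfers. We show that every policy for either
model can be carried over to the other with exactly the same law of promotions. In
diffusion scale, the price is a shift of $n^{-1/2}$ in the baseline drift and an extra
long-run average cost of $O(n^{-1/2}\log^{9/2}n)$. The two optimal costs therefore differ
by at most this order wherever the diffusion value is finite and Lipschitz in the
baseline drift, and the power of $n$ cannot be improved. The proof uses no Bellman
equation. It rests on a new strong approximation theorem. Given two random walks whose
steps have exponential moments, the same mean and the same nonsingular covariance, the
second can be generated \emph{online} from the first so that the largest amount by which
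it exceeds the first over $N$ steps has expectation $O(\log^{9/2}N)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Public health agencies use costly promotions to keep their clinics busy without creating
long waits. Ata, Lee and Tongarlak (2023) model one such clinic as a reflected Brownian
motion with a controlled drift, and they derive an optimal nested-threshold policy.
Their conclusion concerns the diffusion. An actual agency sees discrete sign-ups, and its
promotions have start-up costs, act with a lag and reach several sites at once. It needs
to know whether a diffusion model with these features is still a reliable guide, and how
large the error is. With such features the control problem is not convex and may have no
finite-dimensional state, so one cannot count on a smooth value function.

We give an error bound that does not depend on the menu of promotions. Holding costs and
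idleness penalties are linear. The baseline noise is a L\'evy process with an exponential
moment and a nonsingular covariance, run at rate $n$, and the manager may alter Poisson
event rates by amounts of order $\sqrt n$. Theorem~\ref{thm:transfer} shows that the
manager can execute any policy of the diffusion model in the actual system, and
conversely, after a small shift of the baseline drift. Queues in this regime are of order
$\sqrt n$, and the transfer adds only $O(\log^{9/2}n)$ participants to each of them on
average. In diffusion scale, the optimal costs differ by $O(n^{-1/2}\log^{9/2}n)$ wherever
the diffusion value is finite and Lipschitz in the drift. For every menu, this holds at
almost every drift with a finite value. For the menu of Ata, Lee and Tongarlak (2023),
with or without lags, it holds at every negative drift.

The methodological contribution is a strong approximation that respects the flow of
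information. The coupling of Koml\'os, Major and Tusn\'ady (1975, 1976) keeps a random
walk and a Brownian motion within $O(\log N)$ of each other for $N$ steps. It cannot be
used to transfer a policy, because it builds the Brownian path from the future of the
walk. We observe that a queue needs only one side of this bound, since a surplus of
participants can wait whereas a shortfall causes idleness. Let $S$ and $S'$ be random
walks in $\R^d$ whose steps have exponential moments, the same mean and the same
nonsingular covariance. Either of them may be Gaussian. Theorem~\ref{thm:coupling}
produces $S'_t$ from $S_1,\dots,S_t$ and independent random numbers, in such a way that
$S'$ has exactly its prescribed law and
\[
\E\max_{0\le t\le N}\ \max_{1\le i\le d}\ (S'_{t,i}-S_{t,i})\le C\log^{9/2}N .
\]
No third moments need to match, lattice steps are allowed, and the step laws may depend
on the past output.

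\paragraph{Literature Review.}
The use of Brownian control problems as proxies for queueing control problems goes back
to Harrison (1988). Budhiraja, Ghosh and Lee (2011) prove convergence of the optimal
long-run average cost for rate control of single-class networks, and Budhiraja and Ghosh
(2012) prove convergence of discounted values for a class of scheduling problems. These
results carry no rate. Ata, Harrison and Si (2023) compute drift controls in high
dimensions, and Ata, Guang, Harrison and Si (2026) propose a general way to translate
computed diffusion solutions into network policies. Ormeci Matoglu and Vande Vate (2011)
study drift control with changeover costs.

The closest results on the size of the error are analytic. Ata and Gurvich (2012) obtain
a logarithmic optimality gap for a multiclass many-server queue. Huang and Gurvich (2018)
give universal bounds for the single-server queue, and Braverman, Gurvich and Huang
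(2020) bound the gap for controlled Markov chains through a Taylor expansion of the value
function. These papers rely on derivative estimates for a Bellman or Poisson equation.
They allow nonlinear costs and state-dependent dynamics, which we do not. Our argument
needs no such estimates, and so it applies to nonconvex and path-dependent problems.

Strong approximations have also been applied to path-dependent control; see Tan (2014),
where the rate falls short of $n^{-1/2}$ by a power of $n$. The Skorokhod embedding has an
error of order $N^{1/4}$ up to logarithms (Kiefer 1969). Couplings that do not anticipate
are called causal in the optimal transport literature (Lassalle 2018). Bartl,
Beiglb\"ock, Pammer, Schrott and Zhang (2025) prove a quantitative Donsker theorem for
couplings that may look slightly ahead. We are not aware of an earlier one-sided causal
coupling with a polylogarithmic error. Our construction borrows three classical ideas:
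building a coupling from prescribed conditional laws (Rogers and Pitman 1981; Diaconis
and Fill 1990), Lindeberg's telescoping sum, and exponential tilting. We also use the
second-moment argument of Kingman (1962).

\section{Model}\label{sec:model}

There are $d$ clinics. We write $\one$ for the vector of ones, $|\cdot|$ for the Euclidean
norm and $|\cdot|_1$ for the $\ell_1$ norm. Vector inequalities hold componentwise. The
baseline noise is a $d$-dimensional L\'evy process $X$ with mean zero and nonsingular
covariance matrix $\Sigma$, such that $\E e^{c|X(1)|}<\infty$ for some $c>0$. There are
also $J$ response streams. An event in stream $j$ changes the queue lengths by
$g_j\in\R^d$.

A \emph{plan} is a triple $(U,\Gamma,R)$ of right-continuous paths with left limits that
start at zero. Here $U(t)\in\R^d$ is the cumulative net inflow that the manager induces,
and $\Gamma(t)\ge0$ is its cumulative cost. The path $R(t)=\int_0^t r(s)\,ds$ records the
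rates $r(s)\in[0,\bar r]^J$ of the response streams. The \emph{menu} $\U$ is an arbitrary
measurable set of plans. Start-up costs, lags, on/off restrictions, budgets and transfers
between clinics are all expressed through $\U$.

For $n\ge1$, the noise of \emph{system $n$}, in diffusion scale, is
\begin{equation}\label{eq:noise}
Y^n(t)=\frac{X(nt)}{\sqrt n}+\sum_{j=1}^J g_j\,\frac{\Pi_j(t)-\sqrt n\,R_j(t)}{\sqrt n}.
\end{equation}
Here $\Pi_j(t)$ counts the points $(s,x)$ with $s\le t$ and $0\le x\le\sqrt n\,r_j(s)$ of a
planar Poisson process of unit intensity. These Poisson processes and $X$ are independent.
When $\bar r=0$, the manager does not affect the noise. The \emph{diffusion model} is
indexed by $n=\infty$. Its noise $Y^\infty$ is a driftless Brownian motion with covariance
matrix $\Sigma$, and $R$ plays no role in it.

Fix a baseline drift $\theta\in\R^d$. A \emph{policy} is defined on a filtered probability
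space on which the primitives are adapted and have increments independent of the past.
It consists of an adapted plan that lies in $\U$ almost surely, with $r$ predictable, and
an adapted, nondecreasing, right-continuous idleness process $L$ with $L(0)=0$, such that
\begin{equation}\label{eq:state}
Z(t)=Y^n(t)+\theta t+U(t)+L(t)\ge0,\qquad t\ge0 .
\end{equation}
Policies may be randomized. Given holding costs $h\ge0$ with $h\neq0$ and idleness
penalties $p\ge0$, the average cost of a policy is
\begin{equation}\label{eq:cost}
\limsup_{t\to\infty}\frac1t\,\E\Big[\Gamma(t)+\int_0^t h\cdot Z(s)\,ds+p\cdot L(t)\Big].
\end{equation}
We denote its infimum by $\beta^n(\theta)\in[0,\infty]$. Replacing $L$ by the minimal
regulator, which increases only when the corresponding queue is empty, lowers both $L$
and $Z$. So nothing is gained by the extra freedom in (\ref{eq:state}).

The model of Ata, Lee and Tongarlak (2023) is the case $n=\infty$, $d=1$, $\theta<0$ with
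\[
U(t)=\sum_k\mu_k\int_0^t\delta_k(s)\,ds,\qquad
\Gamma(t)=\sum_k c_k\mu_k\int_0^t\delta_k(s)\,ds,\qquad \delta_k(s)\in[0,1].
\]
To see a queue behind it, let $X$ be the difference of two independent unit-rate Poisson
processes. Take $g_1=1$, $r_1=\sum_k\mu_k\delta_k$, $g_2=-1$ and $r_2\equiv|\theta|$. Under
the minimal regulator, $\sqrt n\,Z$ is then exactly an $M/M/1$ queue with service rate
$n+\sqrt n\,|\theta|$ and controlled arrival rate $n+\sqrt n\sum_k\mu_k\delta_k(t)$.

\section{Comparison with the Diffusion Control Problem}\label{sec:analysis}

Subsection~\ref{sec:coupling} constructs the online coupling.
Subsection~\ref{sec:policy} uses it to transfer policies, and
Subsection~\ref{sec:gap} draws the consequences for the optimal costs.

\subsection{A One-Sided Online Coupling}\label{sec:coupling}

For $\kappa>1$, let $\mathcal M_\kappa$ be the set of probability laws $\mu$ on $\R^d$ that
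have mean zero, covariance at least $\kappa^{-1}I$, and
$\int e^{|x|/\kappa}\mu(dx)\le\kappa$.

We wish to simulate a \emph{history process} $H_0,\dots,H_N$ with prescribed transition
kernels. It takes values in standard Borel spaces, $H_0$ is fixed, and $H_t$ determines
both $H_{t-1}$ and an \emph{output} $\zeta_t\in\R^d$. Let $\nu_t=\nu_t(H_{t-1})$ be the
prescribed conditional law of $\zeta_t$. In period $t$ we receive an \emph{input}
$\xi_t\in\R^d$. Its conditional law, given everything that has happened so far, is a
known function $\mu_t=\mu_t(H_{t-1})$. An \emph{online rule} produces $H_t$ from
$\xi_1,\dots,\xi_t$ and independent random numbers. The simplest case is that of two
fixed laws $\mu,\nu$ and $H_t=(\zeta_1,\dots,\zeta_t)$.

\begin{theorem}\label{thm:coupling}
Let $N\ge2$. Suppose that, for every $t$ and every history, $\mu_t$ and $\nu_t$ belong to
$\mathcal M_\kappa$ and have the same covariance matrix $\Sigma_t$. Then there is an online
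rule under which $(H_t)$ has its prescribed law and
\begin{equation}\label{eq:coupling}
\E\max_{0\le t\le N}\ \max_{1\le i\le d}\ \sum_{s=1}^t(\zeta_{s,i}-\xi_{s,i})\le C\log^{9/2}N ,
\end{equation}
where $C$ depends only on $d$ and $\kappa$.
\end{theorem}

In this subsection, $C$ denotes constants that depend only on $d$ and $\kappa$. We may
assume that $N$ exceeds such a constant, because for bounded $N$ the rule that ignores
the input satisfies (\ref{eq:coupling}).

The idea is to keep a hidden reservoir $W_t=W_0+\sum_{s\le t}(\xi_s-\zeta_s)$ essentially
nonnegative, with a small mean. Rather than describe the rule directly, we prescribe the
conditional density $\rho_t$ of $W_t$ given $H_t$. Since $W_{t-1}+\xi_t=W_t+\zeta_t$, these
densities must satisfy
\begin{equation}\label{eq:consistent}
(\rho_{t-1}*\mu_t)(x)=\E\big[\rho_t(x-\zeta_t)\mid H_{t-1}\big],\qquad x\in\R^d .
\end{equation}
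Conversely, probability densities that solve (\ref{eq:consistent}) yield a rule by Bayes'
formula. A constant choice $\rho_t=\pi$ fails by the signed error $\pi*(\mu_t-\nu_t)$, whose
moments of order at most two vanish. We carry every such error forward in a way that
preserves (\ref{eq:consistent}). An exponential tilt moves it into the positive orthant
while it slowly spreads out. At age $u$ it has travelled a distance of about $\sqrt u$,
and its mass has decayed to about $u^{-3/2}$. All the errors then fit under one density
$\pi$ whose upper tail is of order $1/w$, up to logarithms. This tail is just light enough
to give a polylogarithmic mean.

To carry this out, let $\ell=\log N$ and put
\[
a_u=\frac{\sqrt u}{\ell},\qquad \lambda_u=a_u-a_{u-1},\qquad
\varepsilon=\frac1{K_1\ell^3},\qquad B=\frac{K_2\sqrt\ell}{\varepsilon},\qquad
b_u=\sqrt{B^2+\varepsilon u}.
\]
The constants $K_1,K_2\ge1$ are fixed after Lemma~\ref{lem:transform}. Note that
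$\lambda_u\le1/(\ell\sqrt u)$, so $\sum_{u=1}^N\lambda_u^2\le2/\ell$. For $z\in\mathbb C^d$, write
$\hat\mu(z)=\int e^{z\cdot x}\mu(dx)$, where the dot product is bilinear. For
$1\le s\le t\le N$ and small $z$, define
\begin{equation}\label{eq:Phi}
\Phi_{s,t}(z)=e^{B^2z\cdot z/2}\,\big(\hat\mu_s(z)-\hat\nu_s(z)\big)\,e^{-z\cdot\zeta_s}
\prod_{j=s+1}^t\frac{e^{-\gamma_{s,j}\cdot\zeta_j}\,\hat\mu_j(z)}{\hat\nu_j(z-\gamma_{s,j})},
\qquad \gamma_{s,j}=\lambda_{j-s}\Sigma_j^{-1}\one+\varepsilon z .
\end{equation}
This is the transform at time $t$ of the error born at time $s$. Its size is governed by
\[
V_{s,t}=\sum_{j=s+1}^t\lambda_{j-s}\,\one\cdot\Sigma_j^{-1}\zeta_j
\qquad\text{and}\qquad
T_{s,t}=\zeta_s+\varepsilon\sum_{j=s+1}^t\zeta_j .
\]
Lemmas~\ref{lem:transform}, \ref{lem:envelope} and~\ref{lem:pi} are proved in
Appendix~\ref{app:proofs}. Until the rule is constructed, expectations refer to the
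prescribed law of $(H_t)$.

\begin{lemma}\label{lem:transform}
There are constants $c_0,c_1\in(0,1]$ and $C_1\ge1$, depending only on $d$ and $\kappa$ and
not on $K_1$ or $K_2$, with the following property. For large $N$, the function
$\Phi_{s,t}$ is analytic in a neighborhood of $\{|z|\le c_0\varepsilon\}$. On this set, with
$z=y+\ii\omega$ and $u=t-s$,
\[
|\Phi_{s,t}(z)|\le Cb_u^{-3}\exp\big\{a_u\one\cdot y+(C_1-1)b_u^2|y|^2-c_1b_u^2|\omega|^2
+|V_{s,t}|+|y|\,|T_{s,t}|\big\}.
\]
\end{lemma}

Set $K_1=18C_1$, $D=(d+2)(d+6)$ and $\omega_0=c_0\varepsilon/4$. Since
$B^2\omega_0^2=c_0^2K_2^2\ell/16$, we can choose $K_2$ so that
\begin{equation}\label{eq:K2}
e^{-c_1B^2\omega_0^2}\le N^{-D}.
\end{equation}
Let $\vartheta:\R^d\to[0,1]$ be a fixed smooth even cutoff, rescaled to equal one for
$|\omega|\le2\omega_0$ and zero for $|\omega|\ge3\omega_0$. Define
\begin{equation}\label{eq:q}
q_t(w)=\frac1{(2\pi)^d}\int\vartheta(\omega)\Big[e^{-B^2|\omega|^2/2}
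+\sum_{s=1}^t\Phi_{s,t}(\ii\omega)\Big]e^{-\ii\omega\cdot w}\,d\omega .
\end{equation}
This is a real Schwartz function of $w$, and it is determined by $H_t$.

\begin{lemma}\label{lem:consistent}
The functions $q_t$ integrate to one and satisfy (\ref{eq:consistent}).
\end{lemma}

\begin{proof}
The first claim holds because $\Phi_{s,t}(0)=0$. For the second, let
$\hat\varphi(z)=e^{B^2z\cdot z/2}$ and take $z=\ii\omega$. By (\ref{eq:Phi}),
\begin{gather*}
\E[e^{z\cdot\zeta_t}\hat\varphi\mid H_{t-1}]=\hat\nu_t\hat\varphi,\qquad
\E[e^{z\cdot\zeta_t}\Phi_{t,t}\mid H_{t-1}]=(\hat\mu_t-\hat\nu_t)\hat\varphi,\\
\E[e^{z\cdot\zeta_t}\Phi_{s,t}\mid H_{t-1}]=\hat\mu_t\Phi_{s,t-1}\quad\text{for } s<t .
\end{gather*}
These add up to $\hat\mu_t\,(\hat\varphi+\sum_{s<t}\Phi_{s,t-1})$. Multiplying by $\vartheta$
and inverting the Fourier transform gives (\ref{eq:consistent}).
\end{proof}

The functions $q_t$ may take negative values. The next two lemmas show that a fixed
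convolution removes almost all of their negative part. Let $\varphi$ be the centered
Gaussian density with covariance $B^2I$. Let $\tilde G_u$ be the Gaussian law with mean
$a_u\one$ and covariance $(2C_1b_u^2-B^2)I$.

\begin{lemma}\label{lem:envelope}
There is a constant $C_2$, depending only on $d$ and $\kappa$, such that the measure
$\Theta=C_2\sum_{u=0}^{N-1}b_u^{-3}\tilde G_u$ satisfies
\[
\E\int\Big(|q_t-\varphi|-\tfrac12\,\Theta*\varphi\Big)^+dw\le CN^{-4},\qquad 0\le t\le N .
\]
\end{lemma}

\begin{lemma}\label{lem:pi}
For large $N$, the total mass $m$ of $\Theta$ is at most $1/2$. Define the probability
measure $\varpi=(1-m)\sum_{k\ge0}\Theta^{*k}$ and the density $\pi=\varpi*\varphi$. Then
\[
\int|w|\,\pi(w)\,dw\le C\ell^{9/2}
\qquad\text{and}\qquad
\int_{\{\min_iw_i<-C\ell^{9/2}\}}\pi(w)\,dw\le CN^{-3}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:coupling}]
Put $\rho_t=\varpi*q_t$. By Lemma~\ref{lem:consistent}, these functions integrate to one
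and satisfy (\ref{eq:consistent}). Since $\varpi*\Theta\le\varpi$, Lemma~\ref{lem:envelope}
gives
\[
|\rho_t-\pi|\le\tfrac12\pi+\chi_t,\qquad\text{where }\chi_t\ge0\text{ and }\E\int\chi_t\le CN^{-4}.
\]
Clip $\rho_t$ to the range $[\pi/2,3\pi/2]$ and normalize it. This gives a positive
probability density $\tilde\rho_t$, determined by $H_t$, with
\begin{equation}\label{eq:clip}
\tilde\rho_t\le3\pi,\qquad \E\|\tilde\rho_t-\rho_t\|_{L^1}\le2\,\E\int\chi_t\le CN^{-4}.
\end{equation}

We now define the rule. Draw $W_0$ from $\tilde\rho_0$. Suppose inductively that $H_{t-1}$
has its prescribed law, and that $W_{t-1}$ has conditional density $\tilde\rho_{t-1}$ given
$H_{t-1}$. Define the probability densities
\[
f=\tilde\rho_{t-1}*\mu_t,\qquad f'(x)=\E[\tilde\rho_t(x-\zeta_t)\mid H_{t-1}],
\]
where the expectation uses the prescribed kernel. Given $H_{t-1}$, the vector
$W'=W_{t-1}+\xi_t$ has density $f$. With probability $\min\{1,f'(W')/f(W')\}$, set $W''=W'$.
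Otherwise declare a \emph{failure}, and draw $W''$ from the density proportional to
$(f'-f)^+$. Then $W''$ has density $f'$ given $H_{t-1}$. Next, draw $H_t$ from its prescribed
kernel reweighted by $\tilde\rho_t(W''-\zeta_t)/f'(W'')$, and set $W_t=W''-\zeta_t$.

Given $H_{t-1}$, the pair $(H_t,W'')$ has density $\tilde\rho_t(x-\zeta_t)$ with respect to the
product of the prescribed kernel and Lebesgue measure $dx$. Hence $H_t$ has its prescribed
conditional law, and $W_t$ has density $\tilde\rho_t$ given $H_t$. This completes the
induction.

The conditional probability of a failure in period $t$ is $\frac12\|f-f'\|_{L^1}$. By
(\ref{eq:consistent}),
\[
\|f-f'\|_{L^1}\le\|\tilde\rho_{t-1}-\rho_{t-1}\|_{L^1}
+\E\big[\|\tilde\rho_t-\rho_t\|_{L^1}\mid H_{t-1}\big].
\]
Let $\mathcal A$ be the event that no failure occurs and that $W_t\ge-C\ell^{9/2}\one$ for all
$t\le N$. By (\ref{eq:clip}) and Lemma~\ref{lem:pi}, $\Prob(\mathcal A^c)\le CN^{-2}$. On
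$\mathcal A$ we have $\sum_{s\le t}(\zeta_s-\xi_s)=W_0-W_t$, so the maximum in
(\ref{eq:coupling}) is at most $|W_0|+C\ell^{9/2}$. Moreover, $\E|W_0|\le C\ell^{9/2}$.

It remains to consider $\mathcal A^c$. The partial sums of the inputs form a martingale, and
those of the outputs form a martingale in the filtration of $(H_t)$. By Doob's inequality,
the maximum in (\ref{eq:coupling}) has second moment at most $CN$. By the Cauchy--Schwarz
inequality, $\mathcal A^c$ contributes at most $CN^{-1/2}$.
\end{proof}

\subsection{The Candidate Policy and Its Performance}\label{sec:policy}

Fix $n<\infty$ and $\eta\in(0,1]$. Of system $n$ and the diffusion model, call one
\emph{real} and the other \emph{virtual}; either assignment is allowed. The real model has
baseline drift $\theta$. We are given a policy for the virtual model with baseline drift
$\theta+\eta\one$. The manager will simulate this policy online and execute its plan.

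From now on, constants $C$ depend only on the law of $X$, the vectors $g_j$ and $\bar r$.
For the construction, we measure time in periods of length $1/n$ and queue lengths in
units of $1/\sqrt n$. The two drifts then differ by $\eta'=\eta/\sqrt n$ per period. Let $Y$
and $Y^v$ be the real and the virtual noise in these units. Let $H^v_t$ be the path of the
virtual noise, plan and idleness up to time $t$.

We use three properties that hold in either model under any policy. First, the noise is a
martingale. Second, given the past, its oscillation over one period has a uniformly bounded
exponential moment. This follows from Doob's inequality and from the fact that the count in
each response stream is dominated by a Poisson variable with mean $\bar r$. Third, its
increment over one period has conditional covariance
$\Sigma+n^{-1/2}\sum_j\tilde r_jg_jg_j^\top$ for some $\tilde r_j\in[0,\bar r]$, because the terms
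in (\ref{eq:noise}) are orthogonal martingales.

Let $N=1+\lceil(\eta')^{-3}\rceil$, and divide time into blocks of $N+1$ periods. In a block
that starts at time $\tau$, the manager proceeds as follows, using fresh random numbers.
\begin{enumerate}
\item At time $\tau$, draw $H^v_{\tau+1}$ from its conditional law given $H^v_\tau$.
\item Put $H_t=H^v_{\tau+t+1}$ for $t=0,\dots,N$. For $t\ge1$, put
\[
\zeta_t=Y^v(\tau+t+1)-Y^v(\tau+t),\qquad \tilde\xi_t=Y(\tau+t)-Y(\tau+t-1).
\]
The plan for the period of $\tilde\xi_t$ is part of $H_{t-1}$. So the conditional law of
$\tilde\xi_t$ is a function of $H_{t-1}$. Let $\tilde\Sigma_t$ be its covariance, and let
$\Sigma_t$ be the conditional covariance of $\zeta_t$. At time $\tau+t$, feed the input
$\xi_t=\Sigma_t^{1/2}\tilde\Sigma_t^{-1/2}\tilde\xi_t$ to the rule of
Theorem~\ref{thm:coupling} to obtain $H_t$.
\item In every period, execute the virtual plan.
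\end{enumerate}
The three properties above give the hypotheses of Theorem~\ref{thm:coupling}, with $\kappa$
independent of $n$ and of the policy. Because the matrix square root is Lipschitz on compact
sets of positive definite matrices, they also give
\begin{equation}\label{eq:rescale}
\E|\tilde\xi_t-\xi_t|^2\le C\bar r/n .
\end{equation}
Each virtual period is generated before the corresponding real period begins, so the plan
is adapted. Given the entire past at time $\tau$, the virtual history over the block has its
prescribed conditional law given $H^v_\tau$. Hence the whole virtual process has its
prescribed law.

Let $\Delta=Y-Y^v$, and define componentwise
\[
L^Q(t)=\sup_{0\le s\le t}\big(\eta's\one-\Delta(s)\big),\qquad
Q(t)=\Delta(t)-\eta't\one+L^Q(t)\ge0 .
\]
The process $Q$ counts the real participants whom the simulation has not accounted for.
The following lemma is proved in Appendix~\ref{app:proofs}.

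\begin{lemma}\label{lem:buffer}
For each clinic $i$, we have $\E Q_i(t)=O(\sqrt t)$ as $t\to\infty$, and
\[
\limsup_{t\to\infty}\frac1t\int_0^t\E Q_i(s)\,ds\le C\Big(\log^{9/2}N+\frac{\bar r}{n\eta'}\Big).
\]
\end{lemma}

\begin{theorem}\label{thm:transfer}
There is a constant $C$, depending only on the law of $X$, the vectors $g_j$ and $\bar r$,
such that the following holds for all $\U,\theta,h,p$, all $n\ge1$ and all $\eta\in(0,1]$. Let
\[
e(n,\eta)=\eta|p|_1+C|h|_1\Big(\frac{\log^{9/2}(2n/\eta)}{\sqrt n}+\frac{\bar r}{n\eta}\Big).
\]
For every policy of the diffusion model with baseline drift $\theta+\eta\one$, there is a
policy of system $n$ with baseline drift $\theta$ whose plan has the same law and whose
average cost is larger by at most $e(n,\eta)$. The same holds with the two models
interchanged. In particular,
\begin{equation}\label{eq:sandwich}
\beta^\infty(\theta-\eta\one)-e(n,\eta)\ \le\ \beta^n(\theta)\ \le\
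\beta^\infty(\theta+\eta\one)+e(n,\eta).
\end{equation}
If $\bar r=0$ and the components of $X$ are independent, then $C$ may be taken to be the
largest of the constants for the individual components. It then does not grow with the
number of clinics.
\end{theorem}

\begin{proof}
Let $Z^v$ and $L^v$ be the virtual queue length and idleness processes. Add the state
equation of $Z^v$ to the definition of $Q$. The virtual noise and the extra drift cancel.
Thus $Z=Z^v+Q\ge0$ solves the real state equation, with the virtual plan and the idleness
process $L=L^v+L^Q$. This is a policy for the real model. Its cost exceeds the virtual cost
by the holding cost of $Q$ and the penalty on $L^Q$.

Since $\E\Delta(t)=0$, we have $\E L^Q(t)=\eta't\one+\E Q(t)$. By Lemma~\ref{lem:buffer}, the
extra idleness accrues at rate $\eta'$ per period, which is rate $\eta$ in diffusion scale. It
therefore costs $\eta|p|_1$. In diffusion scale, the bound of Lemma~\ref{lem:buffer} is divided
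by $\sqrt n$. Since $\log N\le C\log(2n/\eta)$, this gives the second term of $e(n,\eta)$.
Taking infima over policies, once for each assignment of the roles, gives
(\ref{eq:sandwich}).

Finally, suppose that $\bar r=0$ and that $X$ has independent components. Then $\mu_t$ and
$\nu_t$ are fixed product measures and $\xi_t=\tilde\xi_t$. In step 2, generate the components
of $\zeta_t$ by $d$ independent applications of Theorem~\ref{thm:coupling} in dimension one.
Then draw $H_t$ from its conditional law given $H_{t-1}$ and $\zeta_t$, with fresh random
numbers. The virtual process again has its prescribed law. The proof of
Lemma~\ref{lem:buffer} for clinic $i$ now involves only the $i$th component of $X$.
\end{proof}

\subsection{Further Characterization of the Optimality Gap}\label{sec:gap}

The bounds (\ref{eq:sandwich}) reduce the accuracy of the diffusion model to its sensitivity
to the baseline drift. This is a property of the diffusion model alone.

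We say that $\U$ \emph{allows diversion} if there is a price $P<\infty$ such that
$(U-st\one,\Gamma+sPt,R)\in\U$ whenever $(U,\Gamma,R)\in\U$ and $s\ge0$. We say that $\U$ is
\emph{scalable} if it contains a plan $(0,0,R^\circ)$, together with every convex combination
of that plan and a plan in $\U$. The menu of Ata, Lee and Tongarlak (2023) is scalable. It
remains so with several clinics, lagged effects or transfers at linear cost.

\begin{corollary}\label{cor:rate}
Suppose that $\beta^\infty(\theta)<\infty$ and that
$|\beta^\infty(\theta+s\one)-\beta^\infty(\theta)|=O(|s|)$ as $s\to0$. Then
\[
|\beta^n(\theta)-\beta^\infty(\theta)|=O\big(n^{-1/2}\log^{9/2}n\big)\qquad\text{as }n\to\infty .
\]
The hypothesis holds in each of the following cases:
\begin{enumerate}
\item[(a)] $\U$ is arbitrary and $\theta=\theta'+s\one$, for any $\theta'$ and almost every $s$
such that $\beta^\infty(\theta'+s\one)<\infty$;
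\item[(b)] $\U$ allows diversion and $\beta^\infty(\theta)<\infty$;
\item[(c)] $\U$ is scalable and $\theta<0$.
\end{enumerate}
\end{corollary}

\begin{proof}
The rate follows from (\ref{eq:sandwich}) with $\eta=n^{-1/2}$. A loss of drift can always be
made up by idleness, so
\begin{equation}\label{eq:monotone}
s\mapsto\beta^\infty(\theta+s\one)+s|p|_1\quad\text{is nondecreasing.}
\end{equation}
A monotone function is differentiable at almost every point where it is finite, which proves
(a). Under (b), we have $\beta^\infty(\theta'+s\one)\le\beta^\infty(\theta')+sP$ for all $\theta'$
and $s\ge0$. Together with (\ref{eq:monotone}), this gives the claim.

For (c), put $\underline\theta=\min_i|\theta_i|$ and
$\beta_0=\sum_i\big(h_i\Sigma_{ii}/|\theta_i|+p_i|\theta_i|\big)$. Let
$0\le s\le\underline\theta/2$ and $\theta'\in\{\theta,\theta-s\one\}$. The drift
$\theta'+(\underline\theta/2)\one$ lies between $\theta$ and $\theta/2$. At this drift, the plan
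$(0,0,R^\circ)$ yields reflected Brownian motions with average cost at most $\beta_0$. The
same bound holds at drift $\theta$, so $\beta^\infty(\theta)<\infty$. Now mix the former policy,
with weight $2s/\underline\theta$, into any policy for drift $\theta'$ that is driven by the same
Brownian motion. The result is a policy for drift $\theta'+s\one$. Hence
\begin{equation}\label{eq:mix}
\beta^\infty(\theta'+s\one)\le\beta^\infty(\theta')+2s\beta_0/\underline\theta .
\end{equation}
Combining this with (\ref{eq:monotone}) completes the proof.
\end{proof}

When the manager does not affect the noise, the idleness penalty enters the error only
through a logarithm.

\begin{corollary}\label{cor:uniform}
Suppose that $\bar r=0$, $\theta<0$ and $\U$ is scalable. With $\underline\theta$ and $\beta_0$ as
above, let $\Lambda=2+2/\underline\theta+(|p|_1+2\beta_0/\underline\theta)/|h|_1$. Then, for every
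$n\ge1$,
\[
|\beta^n(\theta)-\beta^\infty(\theta)|\le C\,|h|_1\,\frac{\log^{9/2}(n\Lambda)}{\sqrt n},
\]
where $C$ depends only on the law of $X$. In particular, the bound does not depend on the
number, strength, cost or lags of the promotion activities.
\end{corollary}

\begin{proof}
Apply (\ref{eq:sandwich}) and (\ref{eq:mix}) with $s=\eta=1/(\sqrt n\,\Lambda)$.
\end{proof}

\section{Two Examples}\label{sec:examples}

The following examples show how far the bounds could be improved. Both have $d=1$,
$\bar r=0$, $\theta=-1$ and $h=1$, and $\Pi$ denotes a unit-rate Poisson process.

The first shows that the power of $n$ is optimal. Let $X(t)=t-\Pi(t)$ and $p=0$, and allow no
promotions. Then $\beta^\infty=1/2$. In system $n>1$, the netput process has no upward jumps.
Its stationary queue length is therefore exponential, with a rate $x>0$ that solves
$n(e^{-x/\sqrt n}-1+x/\sqrt n)=x$. Expanding gives $x=2+4/(3\sqrt n)+O(1/n)$, so
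\[
\beta^\infty-\beta^n=\frac1{3\sqrt n}+O(1/n).
\]

The second shows that the logarithm in Corollary~\ref{cor:uniform} cannot be removed. Let
$X(t)=\Pi(t)-t$ and $p\ge1$. Allow one free activity that adds inflow at any rate up to
$\sqrt n+1$. In system $n$, the manager can run it at full rate exactly when the queue is
empty. There is then no idleness, and $Z$ is the workload of an $M/D/1$ queue with stationary
mean $1/2$. Thus $\beta^n\le1/2$.

In the diffusion model, the drift is at most $\sqrt n$. Put $b=(\log p)/(4\sqrt n)$ and
\[
F(z)=\frac b{\sqrt n}\int_z^\infty\big(e^{2\sqrt n(b-x)}-1\big)^+dx,\qquad z\ge0 .
\]
The function $F$ is bounded and continuously differentiable, and $-p\le F'\le0$. For $z\ne b$
and every drift $x\le\sqrt n$, we have $\frac12F''(z)+xF'(z)+z\ge b$. It\^o's formula then shows
that every policy costs at least $b$. Consequently,
\[
\beta^\infty-\beta^n\ge\frac{\log p}{4\sqrt n}-\frac12 .
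\]
Here $\Lambda=6+3p$. Letting $p\to\infty$ shows that the exponent $9/2$ in
Corollary~\ref{cor:uniform} cannot be replaced by any number below one.

\section{Concluding Remarks}\label{sec:conc}

For clinics with linear holding and idleness costs and light-tailed, nondegenerate L\'evy
noise, we compared a queueing system with its diffusion model one policy at a time. Apart from
a small shift in the baseline drift, the price of moving between them is a polylogarithmic
number of waiting participants, whatever the menu of promotions. The tool is an online strong
approximation that controls the error on the one side that matters to a queue.

Several questions remain. The best exponent of the logarithm in Corollary~\ref{cor:uniform}
lies between $1$ and $9/2$. Theorem~\ref{thm:coupling} makes no claim about the maximal error
in the opposite direction. The transferred policy observes the noise, is randomized and
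depends on the history. We do not claim that it is cheap to compute, or that thresholds
applied directly to the real queue achieve the same bound. Finally, the manager in our model
changes the covariance of the noise only by $O(n^{-1/2})$. Scheduling problems in which an
action changes it by order one are not covered.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Ata, B., J. Guang, J. M. Harrison and N. Si (2026). Diffusion-based policies for dynamic control of stochastic processing networks. arXiv:2608.14289.
\item Ata, B. and I. Gurvich (2012). On optimality gaps in the Halfin--Whitt regime. \emph{Annals of Applied Probability} 22.
\item Ata, B., J. M. Harrison and N. Si (2023). Drift control of high-dimensional RBM: A computational method based on neural networks. arXiv:2309.11651.
\item Ata, B., D. Lee and M. H. Tongarlak (2023). A diffusion model of dynamic participant inflow management. arXiv:2312.02927.
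\item Bartl, D., M. Beiglb\"ock, G. Pammer, S. Schrott and X. Zhang (2025). The Wasserstein space of stochastic processes in continuous time. arXiv:2501.14135.
\item Braverman, A., I. Gurvich and J. Huang (2020). On the Taylor expansion of value functions. \emph{Operations Research} 68.
\item Budhiraja, A. and A. P. Ghosh (2012). Controlled stochastic networks in heavy traffic: Convergence of value functions. \emph{Annals of Applied Probability} 22.
\item Budhiraja, A., A. P. Ghosh and C. Lee (2011). Ergodic rate control problem for single class queueing networks. \emph{SIAM Journal on Control and Optimization} 49.
\item Diaconis, P. and J. A. Fill (1990). Strong stationary times via a new form of duality. \emph{Annals of Probability} 18.
\item Harrison, J. M. (1988). Brownian models of queueing networks with heterogeneous customer populations. In \emph{Stochastic Differential Systems, Stochastic Control Theory and Applications}. Springer.
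\item Huang, J. and I. Gurvich (2018). Beyond heavy-traffic regimes: Universal bounds and controls for the single-server queue. \emph{Operations Research} 66.
\item Kiefer, J. (1969). On the deviations in the Skorokhod--Strassen approximation scheme. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete} 13.
\item Kingman, J. F. C. (1962). Some inequalities for the queue GI/G/1. \emph{Biometrika} 49.
\item Koml\'os, J., P. Major and G. Tusn\'ady (1975, 1976). An approximation of partial sums of independent RV's, and the sample DF, I and II. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete} 32 and 34.
\item Lassalle, R. (2018). Causal transport plans and their Monge--Kantorovich problems. \emph{Stochastic Analysis and Applications} 36.
\item Ormeci Matoglu, M. and J. Vande Vate (2011). Drift control with changeover costs. \emph{Operations Research} 59.
\item Rogers, L. C. G. and J. W. Pitman (1981). Markov functions. \emph{Annals of Probability} 9.
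\item Tan, X. (2014). Discrete-time probabilistic approximation of path-dependent stochastic control problems. \emph{Annals of Applied Probability} 24.
\end{list}}

\appendix
\section{Proofs}\label{app:proofs}

\paragraph{Proof of Lemma~\ref{lem:transform}.}
There is a radius $c>0$, depending only on $\kappa$, such that every
$\mu\in\mathcal M_\kappa$ with covariance $\Sigma_\mu$ satisfies
\begin{equation}\label{eq:cumulant}
|\hat\mu(z)-1|\le\tfrac12,\qquad
\log\hat\mu(z)=\tfrac12z\cdot\Sigma_\mu z+O(|z|^3),\qquad |z|\le c,
\end{equation}
uniformly in $\mu$. For $|z|\le2\varepsilon$ and large $N$, both $z$ and $z-\gamma_{s,j}$ lie in this
ball. This gives analyticity. Since the covariances agree, it also gives
$|\hat\mu_s(z)-\hat\nu_s(z)|\le C|z|^3$. Writing $\gamma=\gamma_{s,j}$ and $\lambda=\lambda_{j-s}$, we
obtain
\begin{align*}
\log\hat\mu_j(z)-\log\hat\nu_j(z-\gamma)
&=z\cdot\Sigma_j\gamma-\tfrac12\gamma\cdot\Sigma_j\gamma+O(|z|^3+|\gamma|^3)\\
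&=\lambda\,\one\cdot z+\varepsilon\,z\cdot\Sigma_jz+O(\lambda^2+\varepsilon^2|z|^2+|z|^3).
\end{align*}
Choose $c_0$ so small that, for $|z|\le c_0\varepsilon$ and large $N$, the last two error terms
together contribute at most $\varepsilon|z|^2/(2\kappa)$. We have
$\mathrm{Re}(z\cdot\Sigma_jz)\le C|y|^2-|\omega|^2/\kappa$. So the real part of the display is at most
\[
\lambda\,\one\cdot y+C\varepsilon|y|^2-\frac{\varepsilon|\omega|^2}{2\kappa}+C\lambda^2 .
\]
Sum this over $j=s+1,\dots,t$, and use $\sum_j\lambda_{j-s}=a_u$ and $\sum_j\lambda_{j-s}^2\le2/\ell$.
The Gaussian factor in (\ref{eq:Phi}) has modulus $\exp\{B^2(|y|^2-|\omega|^2)/2\}$. The factors
that contain the outputs have total modulus $\exp\{-V_{s,t}-y\cdot T_{s,t}\}$. Therefore
\[
|\Phi_{s,t}(z)|\le C|z|^3\exp\Big\{a_u\one\cdot y+Cb_u^2|y|^2-\frac{b_u^2|\omega|^2}{2\kappa}
+|V_{s,t}|+|y|\,|T_{s,t}|\Big\}.
\]
Finally, $|z|^3\le Cb_u^{-3}\exp\{b_u^2|z|^2/(4\kappa)\}$. This proves the lemma with
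$c_1=1/(4\kappa)$. None of these constants involves $K_1$ or $K_2$. \hfill$\blacksquare$

\paragraph{Proof of Lemma~\ref{lem:envelope}.}
Fix $1\le s\le t\le N$, put $u=t-s$, and drop the subscripts from $\Phi$, $V$, $T$, $a_u$ and
$b_u$. Let
\[
f(w)=(2\pi)^{-d}\int\vartheta(\omega)\Phi(\ii\omega)e^{-\ii\omega\cdot w}\,d\omega
\]
be the corresponding term of (\ref{eq:q}). Let $G_u=\tilde G_u*\varphi$, which is the Gaussian
density with mean $a\one$ and covariance $2C_1b^2I$. We proceed in four steps.

\emph{Step 1: the random factors.} By (\ref{eq:cumulant}), we have
$\E[e^{x\cdot\zeta_j}\mid H_{j-1}]\le e^{C|x|^2}$ for every real vector $x$ that is determined by
$H_{j-1}$ and has $|x|\le c$. Iterating this bound gives, for a small constant $c'>0$, real
$\alpha$ and each coordinate $i$,
\begin{equation}\label{eq:mgf}
\E e^{\alpha V}\le e^{C\alpha^2/\ell}\quad(|\alpha|\le c'\ell),\qquad
\E e^{\alpha T_i}\le e^{C\alpha^2(1+\varepsilon^2u)}\quad(|\alpha|\le c').
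\end{equation}
Taking $\alpha=\pm c'\ell$ in the first bound yields a constant $C_3$ with
$\Prob(|V|>C_3)\le N^{-D}$. In the second bound, take $\alpha=\pm D\sqrt d\,\ell/b$. Then
$\alpha^2(1+\varepsilon^2u)\le C\ell^2(B^{-2}+\varepsilon)$, which tends to zero, and so
$\Prob(|T_i|>b/\sqrt d)\le CN^{-D}$. Hence the event
$\mathcal G=\{|V|\le C_3,\ |T|\le b\}$ satisfies $\Prob(\mathcal G^c)\le CN^{-D}$. It also follows
from (\ref{eq:mgf}) that $\Xi=\exp\{|V|+\sqrt d\,|T|/N\}$ satisfies $\E\,\Xi^2\le C$.

\emph{Step 2: a crude bound that always holds.} For large $N$ we have $a,b\le2\sqrt N$. Moreover,
the polydisc of radius $1/N$ about any point $\ii\omega$ with $|\omega|\le3\omega_0$ lies in
$\{|z|\le c_0\varepsilon\}$. By Lemma~\ref{lem:transform}, $|\Phi|\le C\Xi$ on this polydisc. By
Cauchy's estimates, the derivatives of $\Phi(\ii\omega)$ of order $k\le d+1$ are at most $CN^k\Xi$.
Those of $\vartheta$ are at most $CN^k$. Integrating by parts gives
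\begin{equation}\label{eq:crude}
|f(w)|\le CN^{d+1}\,\Xi\,(1+|w|)^{-d-1}.
\end{equation}

\emph{Step 3: a Gaussian bound on $\mathcal G$.} Fix $w$ and write $w-a\one=xe$, where $x\ge0$ and
$e$ is a unit vector. On $\mathcal G$ we have $|y||T|\le1+b^2|y|^2$. So for $z=\alpha e+\ii\omega$ with
$\alpha\ge0$ and $|z|\le c_0\varepsilon$, Lemma~\ref{lem:transform} gives
\begin{equation}\label{eq:integrand}
|\Phi(z)e^{-z\cdot w}|\le Cb^{-3}\exp\{-\alpha x+C_1b^2\alpha^2-c_1b^2|\omega|^2\}.
\end{equation}
Let $\alpha_0=\min\{x/(2C_1b^2),\omega_0\}$. For $0\le\alpha\le\alpha_0$ we have
$-\alpha x+C_1b^2\alpha^2\le-\alpha x/2$.

Write $\omega=\sigma e+\omega'$ with $\omega'\perp e$, and consider the cylinder
$\{|\sigma|\le\omega_0,\ |\omega'|\le\omega_0\}$. Outside it, $|\omega|\ge\omega_0$. By (\ref{eq:K2}) and
(\ref{eq:integrand}) with $\alpha=0$, this region contributes at most $CN^{-D}$ to $|f(w)|$. Inside
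the cylinder, $\vartheta=1$. For each $\omega'$, apply Cauchy's theorem in the variable
$\alpha+\ii\sigma$ to move the integral over $\sigma$ from $\alpha=0$ to $\alpha=\alpha_0$. On the two
connecting segments $|\sigma|=\omega_0$, so they also contribute at most $CN^{-D}$. By
(\ref{eq:integrand}), the shifted integral is at most $Cb^{-3-d}e^{-\alpha_0x/2}$.

If $\alpha_0<\omega_0$, then $\alpha_0x/2=x^2/(4C_1b^2)$. Otherwise
$\alpha_0x/2\ge C_1b^2\omega_0^2$, and (\ref{eq:K2}) applies again. Thus there is a constant $C_2$
such that, on $\mathcal G$,
\begin{equation}\label{eq:fine}
|f(w)|\le\tfrac12C_2\,b^{-3}G_u(w)+CN^{-D}\qquad\text{for all }w .
\end{equation}

\emph{Step 4: integration.} Let $\varrho=N^{d+6}$. We use (\ref{eq:fine}) when $\mathcal G$ occurs and
$|w|\le\varrho$, and (\ref{eq:crude}) otherwise. With the Cauchy--Schwarz inequality on
$\mathcal G^c$, this gives
\[
\E\int\Big(|f|-\tfrac12C_2b^{-3}G_u\Big)^+dw
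\le C\Big(\varrho^dN^{-D}+\frac{N^{d+1}}{\varrho}+N^{d+1-D/2}\Big)\le CN^{-5},
\]
by the choice $D=(d+2)(d+6)$.

The remaining term of $q_t-\varphi$ is, up to sign, the inverse Fourier transform of
$(1-\vartheta)e^{-B^2|\omega|^2/2}$. This function vanishes for $|\omega|\le2\omega_0$. So its
derivatives of order at most $d+1$ have $L^1$ norm at most
$C(B+1/\omega_0)^{d+1}e^{-B^2\omega_0^2}\le CN^{1-D}$. Integrating by parts shows that the remaining
term has $L^1$ norm at most $CN^{-5}$. Different birth times $s$ have different ages $u$, so
summing over $s\le t$ proves the lemma. \hfill$\blacksquare$

\paragraph{Proof of Lemma~\ref{lem:pi}.}
Comparing sums with integrals gives
\[
\sum_{u<N}b_u^{-3}\le\frac1{B^3}+\frac2{\varepsilon B}\le\frac C{\sqrt\ell},\qquad
\sum_{u<N}b_u^{-2}\le\frac{C\ell}{\varepsilon}\le C\ell^4 .
\]
The first bound shows that $m\le1/2$ for large $N$. Note also that
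$a_u=\sqrt{K_1\ell}\sqrt{\varepsilon u}\le\sqrt{K_1\ell}\,b_u$.

A vector $W$ with density $\pi$ is the sum of a draw from $\varphi$ and $k$ independent draws from
$\Theta/m$, where $k$ takes the value $j$ with probability $(1-m)m^j$. Hence
\[
\E|W|\le CB+\frac1{1-m}\int|w|\,\Theta(dw)
\le CB+C\sum_{u<N}b_u^{-3}(a_u+b_u)\le C\ell^{9/2}.
\]

For the lower tail, condition on $k$ and on the mixture components $u_1,\dots,u_k$ of the draws.
Put $A=\sum_ja_{u_j}$. Each coordinate of $W$ is then Gaussian with mean $A$. Since
$b_u^2=B^2+a_u^2/(K_1\ell)$, its standard deviation is at most
\[
\sqrt{2C_1}\,\Big(B\sqrt{k+1}+\frac A{\sqrt{K_1\ell}}\Big).
\]
Except with probability at most $N^{-4}$, the coordinate is no more than $3\sqrt\ell$ standard
deviations below its mean. Because $K_1=18C_1$, the terms in $A$ cancel, and the coordinate is
then at least $-CB\sqrt{(k+1)\ell}$. Finally, $\Prob(k>5\ell)\le2^{-5\ell}\le N^{-3}$ and
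$B\ell\le C\ell^{9/2}$. \hfill$\blacksquare$

\paragraph{Proof of Lemma~\ref{lem:buffer}.}
Fix a clinic and drop its index. Let $\ell=\log N$. The first claim follows from
$Q(t)\le2\sup_{s\le t}|\Delta(s)|$ and Doob's inequality, applied to each noise in its own
filtration.

For a path $x$ and $\alpha>0$, put
$\mathcal R_\alpha x(t)=\sup_{0\le s\le t}[x(t)-x(s)-\alpha(t-s)]$. Then $Q=\mathcal R_{\eta'}\Delta$.
We split $\Delta$ into three parts. Let $M'(t)$ be the sum of all the differences
$\tilde\xi-\xi$ from step 2 that have been observed by time $t$. Let $D_k$ be the increment of
$\Delta-M'$ over block $k$, and let $M(t)$ be the sum of the $D_k$ over the blocks completed by
time $t$. Put $G=\Delta-M'-M$. With $\alpha=\eta'/3$,
\begin{equation}\label{eq:split}
Q\le\mathcal R_\alpha M'+\mathcal R_\alpha M+\mathcal R_\alpha G .
\end{equation}
Given the past at the start of a block, the increments of $Y$, $Y^v$ and $M'$ from that time on
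have mean zero. Hence $M$ is a martingale and $\E G(t)=0$. The process $M'$ is a martingale as
well.

\emph{Bounds within a block.} Let block $k$ start at time $\tau$. For $t=0,\dots,N$ and
$\tau+t\le s\le\tau+t+1$, the increment of $\Delta-M'$ over $(\tau,s]$ equals
$\sum_{j\le t}(\xi_j-\zeta_j)$ plus three remainders. These come from the real noise over
$(\tau+t,s]$, the virtual noise over the first period of the block, and the virtual noise over
$(s,\tau+t+1]$. Each is bounded by an oscillation over one period. By the exponential moment
bound, the largest such oscillation in the block has expectation at most $C\ell$.

Let $I_k$ be the supremum over the block of the negative part of this increment.
Theorem~\ref{thm:coupling} gives the first of the following bounds, and Burkholder's inequality,
applied to $Y$, $Y^v$ and $M'$ separately, gives the other two:
\[
\E I_k\le C\ell^{9/2},\qquad \E I_k^4\le CN^2,\qquad \E D_k^4\le CN^2 .
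\]
Since $\E D_k=0$, we have $\E|D_k|=2\E D_k^-\le2\E I_k$. H\"older's inequality then gives
\begin{equation}\label{eq:Dk}
\E D_k^2\le(\E|D_k|)^{2/3}(\E D_k^4)^{1/3}\le C\ell^3N^{2/3}.
\end{equation}

\emph{The martingale terms.} Let $x$ be a square-integrable martingale that starts at zero and
moves only by jumps at deterministic times. Put $q=\mathcal R_\alpha x$. Between jumps, $q^2$
decreases at rate $2\alpha q$. A jump of size $j$ increases $q^2$ by at most $2qj+j^2$, and the
first of these terms has mean zero. Hence $2\alpha\,\E\int_0^tq(s)\,ds$ is at most the expected
sum of the squared jumps up to time $t$.

By (\ref{eq:rescale}), the long-run average of $\E\mathcal R_\alpha M'$ is therefore at most
$C\bar r/(n\eta')$. By (\ref{eq:Dk}) and $N\ge(\eta')^{-3}$, the long-run average of
$\E\mathcal R_\alpha M$ is at most $C\ell^3N^{-1/3}/\eta'\le C\ell^3$.

\emph{The remaining term.} In block $k$ we have $-G\le I_k$. So for $t$ in block $k$, omitting
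blocks before the first,
\[
\mathcal R_\alpha G(t)\le G(t)+I_k+I_{k-1}+\sum_{j\ge1}\big(I_{k-1-j}-\alpha jN\big)^+ .
\]
Using $(x-y)^+\le x^4/y^3$ for $x\ge0$ and $y>0$, the $j$th summand has expectation at most
$CN^2/(\alpha jN)^3\le C/j^3$. Therefore $\E\mathcal R_\alpha G(t)\le C\ell^{9/2}$. Substituting
the three bounds into (\ref{eq:split}) completes the proof. \hfill$\blacksquare$

\end{document}
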